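\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Testing Against Conditional Independence Over Noisy Networks With Unaligned Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing against conditional independence is considered when each of $L$ observers holds its samples in its own uniformly random order, and only the detector knows how the samples line up. The data are i.i.d.\ over finite alphabets. The observers reach the detector through an arbitrary noisy network, which may contain interference, relays, feedback and links between observers, but has no access to the detector's data. The optimal type 2 error exponent is bounded from below and from above by the same single-letter function, maximized over the rates that the network delivers with success probability tending to one, and not tending to zero, respectively. On every network with a strong converse, this determines the exponent for all type 1 error constraints in $(0,1)$, and separate quantization, binning and channel coding is optimal. For orthogonal channels, the exponent equals the lower bound of Sreekumar and G\"und\"uz, with unrestricted auxiliary alphabets and no time sharing. Even observers that pool all their data are confined to test channels that act on each observation separately.
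\end{abstract}

\section{Introduction}

Attributes of one population are often recorded by different parties. Each party stores its records in its own order, and the table that says which records belong together may exist only at the place where the data are analyzed. Coding theorems for distributed hypothesis testing (HT) assume instead that all terminals agree on which sample is the $i$-th. It is natural to ask what remains achievable without this agreement.

We study this question for testing against conditional independence (TACI) over noisy channels, as formulated by Sreekumar and G\"und\"uz \cite{SG17}. Observer $l\in\{1,\dots,L\}$ holds $k$ samples of $U_l$. The detector holds samples of $(V,Z)$, and tests whether $(U_1,\dots,U_L)$ is independent of $V$ given $Z$. We let the samples of each observer be shuffled at random, within each of a fixed number $N$ of frames, by permutations that only the detector knows. We also replace the orthogonal channels of \cite{SG17} by an arbitrary network that does not see the detector's data. Theorem \ref{thm:main} shows that, if the network has a strong converse, then the optimal type 2 error exponent (T2-EE) is a single-letter function maximized over its capacity region for independent messages. The auxiliary variables in this function satisfy the long Markov chain of Berger and Tung. That chain is usually associated with separate encoders, but here it persists under joint encoding, so the lack of alignment alone forces it.

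For one observer, the optimal T2-EE over a noiseless link is found in \cite{AC} for testing against independence and in \cite{RW} for TACI. Noisy channels are treated in \cite{SG17,SG20}, with a strong converse for testing against independence in \cite{SGsc}. Testing against dependence over a noiseless link was settled recently in \cite{WW}. For several observers, \cite{SG17} gives lower and upper bounds, and exact results require extra assumptions, such as Markov conditions \cite{ZL} or independent observations and orthogonal channels \cite{SW}. There are two known obstacles. Quantization and binning can be beaten by linear codes \cite{KM}, and source--channel separation fails on multiple access channels (MACs) \cite{CES,NG}. Our result shows that, for TACI, both disappear with the alignment. We know of no published work on this model. The closest ideas are the following. Invariance under permutations is one of the properties by which \cite{SP} defines single-letter code ensembles. Unknown time shifts restore separation for lossless transmission over certain Gaussian channels \cite{SBM}, and remove the convex hull from the MAC capacity region \cite{HH}. Separation over networks of unknown capacity is proved for independent sources in \cite{TCDS}, by reusing a joint code as a channel, and we borrow that device.

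The main step (Theorem \ref{thm:rep}) replaces an arbitrary code, seen through a random permutation, by a memoryless test channel. Modeling an interleaved code in this way is familiar from extrinsic information charts \cite{AKB}. The proof uses adaptive interpolation \cite{BM}, the decorrelating effect of revealing random coordinates \cite{Mon}, and the control of second derivatives at a maximum point \cite{Mou}. It does not need joint concavity of mutual information in the interpolation parameters, which is false for general channels \cite{KiM}.

\textbf{Notations:} Let $[k]=\{1,\dots,k\}$ and $\Lc=[L]$. For $S\subseteq\Lc$, we write $X_S=(X_l)_{l\in S}$, $S^c=\Lc\setminus S$ and $R(S)=\sum_{l\in S}R_l$. A \emph{polymatroid} is a nondecreasing submodular set function that vanishes at $\emptyset$. Logarithms are binary, and $\avg$ is an arithmetic mean. For random variables (r.v.'s) $X,Y$, let $e(X|Y)=-\log P_{X|Y}(X|Y)$, an r.v.\ with mean $H(X|Y)$. Markov's inequality gives
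\begin{equation}\label{eq:F1}
\Pr\{e(X|Y,Y')>e(X|Y)+s\}\le 2^{-s}.
\end{equation}
If $Y'$ takes at most $M\ge2$ values for each value of $Y$, then
\begin{equation}\label{eq:F2}
\E\big[(e(X|Y)-e(X|Y,Y'))^2\big]=O(\log^2 M).
\end{equation}
Indeed, the difference equals $e(Y'|Y)-e(Y'|X,Y)$, and each of these nonnegative terms exceeds $\log M+s$ with probability at most $2^{-s}$.

\section{System Model}

All alphabets are finite, and $\Uc_l$ is the support of $U_l$. The tuples $(U_{\Lc,i},V_i,Z_i)$, $i\in[k]$, are independent and identically distributed (i.i.d.) according to
\[
H_0:\ P_{U_\Lc VZ},\qquad\qquad H_1:\ P_{U_\Lc|Z}P_{V|Z}P_Z .
\]
Fix $N\ge1$, let $k$ run through the multiples of $N$, and split $[k]$ into $N$ frames of equal length. Let $\pi_{l,t}$, $l\in\Lc$, $t\in[N]$, be uniformly random permutations of frame $t$, independent of each other and of the data. Observer $l$ sees only the sequence $A_l\in\Uc_l^k$ given by $A_{l,\pi_{l,t}(i)}=U_{l,i}$ for $i$ in frame $t$. Thus $N=1$ means no alignment at all. Put $\Pi_B=(\pi_{l,t})_{l\in B,t\in[N]}$ and $\Pi=\Pi_\Lc$.

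A \emph{protocol} is a stochastic map $K(y|a_1,\dots,a_L)$ from a product of finite sets to a finite set. Here $a_l$ is what observer $l$ starts with, and $y$ is what the detector receives. A \emph{network} is a sequence of nonempty sets $\mathcal K_n$ of protocols, those that can be run in $n$ channel uses. We assume only that $\mathcal K_n$ is closed under local preprocessing $a_l=f_l(m_l)$. This covers interference, relays, links between observers, shared randomness and feedback of channel outputs.

Suppose the observers hold independent uniform messages with $\lceil2^{nR_l}\rceil$ values, and let $p_n(R)$ be the supremum over $\mathcal K_n$ of the probability of decoding all of them. The capacity region $\Cc$ is the closure of $\{R\ge0:p_n(R)\to1\}$. Let $\Cc^+\supseteq\Cc$ be the closure of $\{R\ge0:p_n(R)\not\to0\}$. The network \emph{has a strong converse} if $\Cc^+=\Cc$.

For a bandwidth ratio $\tau>0$, let $n=\lfloor\tau k\rfloor$. A scheme consists of a protocol $K\in\mathcal K_n$ and a test based on $(Y,V^k,Z^k,\Pi)$, where $Y\sim K(\cdot|A_\Lc)$ is independent of everything else given $A_\Lc$. Let $\beta(k,\tau,\epsilon)$ be the infimum of the type 2 error probability over schemes with type 1 error probability at most $\epsilon$. Both probabilities are averaged over $\Pi$.

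Let $\Theta$ list the types of all the sequences $U_l^k$ in all the frames. It is a function of $A_\Lc$ and takes polynomially many values. Given the data, $A_1,\dots,A_L$ are independent and uniform on the type classes specified by $\Theta$. For $B,S\subseteq\Lc$, define under $H_0$
\[
e_*=e(U_\Lc^k|Y,V^k,Z^k,\Pi),\qquad e_B=e(U_\Lc^k|Y,Z^k,\Pi_B),\qquad \imath_S=e(Y|A_{S^c},\Theta)-e(Y|A_\Lc).
\]
The first lemma splits the T2-EE into a part that concerns the data and a part that concerns the network.

\begin{lemma}\label{lem:split}
Let $\epsilon<1$, and suppose that for infinitely many $k$ there is a scheme with error probabilities at most $\epsilon$ and $2^{-k\kappa}$. Then there are a subsequence, numbers $a_*,(a_B)_{B\subseteq\Lc}$ and a polymatroid $\rho$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\gamma>0$, the event that all of $|e_*-ka_*|$, $|e_B-ka_B|$ and $|\imath_S-k\rho(S)|$ are at most $\gamma k$ has probability bounded away from zero for large $k$ in the subsequence.
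\item[(ii)] $\kappa\le I(U_\Lc;V|Z)+a_*-a_B+\rho(B^c)$ for all $B\subseteq\Lc$.
\item[(iii)] Every $R\ge0$ with $R(S)\le\rho(S)$ for all $S$ lies in $\tau\Cc^+$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Here $o(k)$ is meant in probability under $H_0$. The log-likelihood ratio of the detector's observation is $\imath=e(V^k|Z^k)-e(V^k|Y,Z^k,\Pi)$. The two error bounds imply that, for every $\gamma>0$,
\begin{equation}\label{eq:llr}
\Pr\{\imath\ge k(\kappa-\gamma)\}\ge1-\epsilon-2^{-\gamma k}.
\end{equation}
Bayes' rule gives $e_*-e_\Lc=e(V^k|U_\Lc^k,Z^k)-e(V^k|Y,Z^k,\Pi)$, so
\begin{equation}\label{eq:a}
\imath=kI(U_\Lc;V|Z)+e_*-e_\Lc+o(k).
\end{equation}
The law of $Y$ given $(U_\Lc^k,Z^k,\Pi_B)$ is its law given $(A_B,\Theta)$. Hence $e_B=e(U_\Lc^k|Z^k)+e(Y|A_B,\Theta)-e(Y|Z^k,\Pi_B)$, and by \eqref{eq:F1},
\begin{equation}\label{eq:b}
e_B-e_\Lc=\imath_{B^c}+e(Y|Z^k,\Pi)-e(Y|Z^k,\Pi_B)\le\imath_{B^c}+o(k).
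\end{equation}
Also $\imath_\emptyset=0$. For $l\notin S$, the independence of $A_1,\dots,A_L$ given $\Theta$ yields
\[
\imath_{S\cup\{l\}}-\imath_S=e(A_l|\Theta)-e(A_l|Y,A_{S^c\setminus\{l\}},\Theta).
\]
This is at most $k\log|\Uc_l|$. By \eqref{eq:F1}, it is nonnegative and nonincreasing in $S$, up to $o(k)$.

The vector $(\imath,e_*,(e_B),(\imath_S))/k$ is therefore tight, and converges in law along a subsequence. By \eqref{eq:llr}, the support of the limit law contains a point whose first coordinate is at least $\kappa$. Call its other coordinates $a_*,a_B,\rho(S)$. Then (i) holds, $\rho$ is a polymatroid, and (ii) follows from \eqref{eq:a} and \eqref{eq:b}.

For (iii), we use threshold decoding as in \cite{Han}. Fix $\gamma>0$, and a value of $\Theta$ given which the event in (i) has at least its unconditional probability. Let $R_l'=(R_l-2\gamma)^+/\tau$. Draw $\lceil2^{nR_l'}\rceil$ codewords for observer $l$ independently from $P_{A_l|\Theta}$, and use them as inputs to $K$. Decode to the unique tuple for which $\imath_S\ge k(\rho(S)-\gamma)$ for all $S$. The true tuple passes with probability bounded away from zero. A tuple that is wrong exactly on $S\neq\emptyset$ passes with probability at most $2^{-k(\rho(S)-\gamma)}$. Such tuples exist only if $R_l'>0$ for all $l\in S$, and then there are at most $2^{k(\rho(S)-2\gamma)}$ of them. Hence $p_n(R')\not\to0$. Letting $\gamma\to0$ proves (iii).
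\end{IEEEproof}

It remains to express $a_*$ and $a_B$ in single-letter form. Identifying an auxiliary r.v.\ with $Y$ and past samples, as usual, would not give the long Markov chain. The next section constructs the test channels in a different way.

\section{Replacing Permutations by Test Channels}

Consider one sequence $U^k$, a shuffled copy $A$ of it, and several parties who know the permutation $\pi$ and wish to learn an r.v.\ $G$. One of them is better informed than all the others. We take $\pi$ away from every party, and give it instead $A$ and the output of a memoryless channel fed with $U^k$. The next result says that the channel can be chosen so that the best informed party gains almost nothing, and the others lose almost nothing.

\begin{theorem}\label{thm:rep}
Let $P$ be a positive distribution on a finite set $\Uc$, and fix $m$ and reals $a_0,\dots,a_m$. For each $k$ in an infinite set, let $G$, $S_0$, $A\in\Uc^k$ and a permutation $\pi$ of $[k]$ be finite-valued r.v.'s. Let $G$ take $2^{O(k)}$ values, let $U^k\in\Uc^k$ be a function of $G$, and let $S_1,\dots,S_m$ be functions of $S_0$. Assume that
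\begin{enumerate}
\item[(H1)] the type of $U^k$ is within $k^{-1/3}$ of $P$ with probability tending to one;
\item[(H2)] given $\sigma=(G,S_0,A)$, $\pi$ is uniform on the permutations with $A_{\pi(i)}=U_i$ for all $i$.
\end{enumerate}
Let $\Fc$ be an event determined by $\sigma$ such that
\begin{equation}\label{eq:hyp}
\limsup_k\ \Pr\{\Fc,\ e(G|S_0,\pi)\ge ka_0,\ e(G|S_b,\pi)\le ka_b\ \forall b\in[m]\}>0 .
\end{equation}
Then for every $\gamma>0$ there is a channel $P_{W|U}$ with finite output such that
\begin{equation}\label{eq:concl}
\limsup_k\ \Pr\{\Fc,\ e(G|S_0,A,W^k)\ge k(a_0-\gamma),\ e(G|S_b,A,W^k)\le k(a_b+\gamma)\ \forall b\in[m]\}>0,
\end{equation}
where $W^k$ is obtained from $U^k$ by $k$ independent uses of $P_{W|U}$, with fresh randomness.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:rep}.
\end{IEEEproof}

We also need to pass from a polymatroid to a single rate vector.

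\begin{lemma}\label{lem:poly}
Let $f$ be submodular and let $\rho$ be a polymatroid on $\Lc$. There is $R\ge0$ with $R(S)\le\rho(S)$ for all $S$, and $\min_B\{f(B)+R(B^c)\}=\min_B\{f(B)+\rho(B^c)\}$.
\end{lemma}

\begin{IEEEproof}
Let $v$ be the second minimum. Put $g(S)=v-f(S^c)$ for $S\ne\emptyset$, and $g(\emptyset)=0\ge v-f(\Lc)$. Then $g$ is supermodular and $g\le\rho$. Frank's sandwich theorem \cite{Frank} states that, for a supermodular $g$ below a submodular $\rho$, both vanishing at $\emptyset$, some vector $R$ satisfies $g(S)\le R(S)\le\rho(S)$ for all $S$. Since $\rho$ is nondecreasing, these inequalities survive when the negative entries of $R$ are set to zero.
\end{IEEEproof}

For $R\in\mathbb R_+^L$, define
\begin{equation}\label{eq:EN}
E_N(R)=\sup\ \min_{B\subseteq\Lc}\big\{I(U_\Lc;W_B|Z,T)-I(U_\Lc;W_\Lc|V,Z,T)+R(B^c)\big\},
\end{equation}
where $T$ is uniform on $[N]$ and the supremum is over finite-valued $W_1,\dots,W_L$ with joint law
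\begin{equation}\label{eq:prod}
P_T\,P_{U_\Lc VZ}\prod_{l\in\Lc}P_{W_l|U_lT}.
\end{equation}
The function $E_N$ is continuous and nondecreasing.

\begin{theorem}\label{thm:main}
In the model of Section II, for every network, $L,N\ge1$, $\tau>0$ and $\epsilon\in(0,1)$,
\[
\sup_{R\in\Cc}E_N(\tau R)\le\liminf_{k\to\infty}\frac{-\log\beta(k,\tau,\epsilon)}{k}\le\limsup_{k\to\infty}\frac{-\log\beta(k,\tau,\epsilon)}{k}\le\sup_{R\in\Cc^+}E_N(\tau R).
\]
If the network has a strong converse, the optimal T2-EE is therefore $\kappa_N(\tau)=\sup_{R\in\Cc}E_N(\tau R)$ for all $\epsilon\in(0,1)$. It is achieved by quantizing and binning at each observer, and sending the bin indices with a code for independent messages.
\end{theorem}

\begin{IEEEproof}
The lower bound is proved in Appendix \ref{app:ach}. For the upper bound, take $\kappa$ below the limit superior, apply Lemma \ref{lem:split}, and fix $\gamma>0$. Regard $e_*$ and $e_B$ as the uncertainties about $G=U_\Lc^k$ of a party $*$ and of parties $B\subseteq\Lc$. We remove the $LN$ permutations one at a time. Removing $\pi_{l,t}$ means that every party that holds it receives instead frame $t$ of $A_l$, and the output of a memoryless channel $P_{W_l|U_l,T=t}$ fed with frame $t$ of $U_l^k$.

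For this step, apply Theorem \ref{thm:rep} with length $k/N$ and $\pi=\pi_{l,t}$. Let $S_0$ be all that party $*$ currently holds except $\pi_{l,t}$, and define the $S_b$ in the same way for the parties $B\ni l$. They are functions of $S_0$. The parties $B\not\ni l$ are unaffected, and their uncertainties are functions of $(G,S_0)$, so the bounds on them form the event $\Fc$. Condition (H1) follows from Chebyshev's inequality. Condition (H2) holds because, given $G$, the law of $S_0$ depends on $\pi_{l,t}$ only through frame $t$ of $A_l$.

We start from Lemma \ref{lem:split}(i), and allow a total loss of $\gamma k$ over the $LN$ steps. In the end, with probability not tending to zero,
\[
e(U_\Lc^k|Y,A_\Lc,W_\Lc^k,V^k,Z^k)\ge k(a_*-2\gamma),\qquad e(U_\Lc^k|Y,A_B,W_B^k,Z^k)\le k(a_B+2\gamma)\quad\forall B .
\]
Given $\Theta$, the pair $(Y,A_\Lc)$ is independent of $(U_\Lc^k,W_\Lc^k,V^k,Z^k)$. By \eqref{eq:F2}, adding or deleting $\Theta$ in a conditioning costs $o(k)$. So $Y$, $A_\Lc$ and $A_B$ can be deleted at a cost $o(k)$. The remaining r.v.'s are i.i.d.\ within each frame, and the law of large numbers gives
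\[
H(U_\Lc|W_\Lc,V,Z,T)\ge a_*-2\gamma,\qquad H(U_\Lc|W_B,Z,T)\le a_B+2\gamma
\]
for a law of the form \eqref{eq:prod}. By Lemma \ref{lem:split}(ii),
\[
\kappa-4\gamma\le\min_B\{I(U_\Lc;W_B|Z,T)+\rho(B^c)\}-I(U_\Lc;W_\Lc|V,Z,T).
\]
The function $I(U_\Lc;W_B|Z,T)=H(W_B|Z,T)-\sum_{l\in B}H(W_l|U_l,T)$ is submodular in $B$. By Lemma \ref{lem:poly} and Lemma \ref{lem:split}(iii), the right side is thus at most $E_N(R)$ for some $R\in\tau\Cc^+$. Let $\gamma\to0$.
\end{IEEEproof}

For the following networks, the formula is entirely single-letter.

\begin{corollary}\label{cor}
The following hold with unaligned samples, for all $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Over orthogonal discrete memoryless channels with capacities $C_1,\dots,C_L$,
\begin{equation}\label{eq:orth}
\kappa_1(\tau)=\sup_{\prod_lP_{W_l|U_l}}\ \min_{S\subseteq\Lc}\Big\{I(V;W_{S^c}|Z)-I(U_S;W_S|W_{S^c},V,Z)+\tau\sum_{l\in S}C_l\Big\}.
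\end{equation}
\item[(b)] For $L=2$ and a discrete memoryless MAC $P_{Y|X_1X_2}$, $\kappa_N(\tau)$ is the supremum of $E_N(\tau R)$ over all $R\ge0$ such that $R(S)\le I(X_S;Y|X_{S^c},Q)$ for all $S$, for some $P_QP_{X_1|Q}P_{X_2|Q}$.
\item[(c)] If a single encoder holds all of $A_1,\dots,A_L$ and uses a discrete memoryless channel of capacity $C$, then
\begin{equation}\label{eq:coop}
\kappa_N(\tau)=\sup\{I(V;W_\Lc|Z,T):\ I(U_\Lc;W_\Lc|Z,T)\le\tau C\},
\end{equation}
where the supremum is over the product test channels \eqref{eq:prod}.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Discrete memoryless channels \cite{CK} and two-sender discrete memoryless MACs \cite{Dueck,Ahl} have strong converses. So $\Cc=\Cc^+$ equals $\prod_l[0,C_l]$ in (a), the stated region in (b), and $\{R\ge0:R(\Lc)\le C\}$ in (c). This proves (b). It also proves (a), on putting $B=S^c$ in \eqref{eq:EN} and using $I(U_\Lc;W_B|Z)-I(U_\Lc;W_B|V,Z)=I(V;W_B|Z)$.

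For (c), Lemma \ref{lem:poly} with $\rho(S)=\tau C$ for $S\ne\emptyset$ gives
\[
\kappa_N(\tau)=\sup\ \min\{I(V;W_\Lc|Z,T),\ \tau C-I(U_\Lc;W_\Lc|V,Z,T)\}.
\]
The second term is the smaller one exactly when $I(U_\Lc;W_\Lc|Z,T)>\tau C$. In that case, erase the $W_l$ independently, with the probability that makes this an equality. The second term does not decrease, and it now equals the first.
\end{IEEEproof}

\begin{remark}
Expression \eqref{eq:orth} is the lower bound $H(V|Z)-R^i(\tau)$ of \cite[Th.~4]{SG17}, apart from two side conditions imposed there. The first is $I(U_S;W_S|W_{S^c},V,Z)\le\tau\sum_{l\in S}C_l$. It is redundant, since if it fails for some $S$, making $W_S$ constant increases the minimum. The second is $|\mathcal W_l|\le|\Uc_l|+4$. The support lemma \cite{CK} shows that $|\Uc_l|+2^{L-1}$ letters suffice, so it is redundant for $L\le3$. For larger $L$ we do not impose it.

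With aligned samples, the joint encoder in (c) is a single observer of $U_\Lc$. By \cite[Lemma 5]{SG17}, its T2-EE as $\epsilon\to0$ is \eqref{eq:coop} with an arbitrary test channel $P_{W|U_\Lc}$. The cost of losing the alignment is thus exactly the restriction to product test channels.
\end{remark}

\begin{remark}
This cost can be large. Let $U_1,\dots,U_L$, $L\ge2$, be independent fair bits, let $V$ be their sum modulo 2, and let $Z$ be constant. With $h$ the binary entropy function and $*$ binary convolution,
\[
E_1(R)=1-h(d_1*\dots*d_L),\qquad\text{where } h(d_l)=(1-R_l)^+,\ d_l\le\tfrac12 .
\]
Indeed, with $I_l=I(U_l;W_l)$, the minimum in \eqref{eq:EN} equals $I(V;W_\Lc)-\sum_l(I_l-R_l)^+$. If $I_l>R_l$, erase $W_l$ with probability $1-R_l/I_l$. This multiplies $I(V;W_\Lc)\le I_l$ by $R_l/I_l$, and so lowers it by at most $I_l-R_l$. Hence we may assume $I_l\le R_l$, and Mrs.\ Gerber's lemma \cite{WZ} shows that binary symmetric test channels are optimal. In particular, $E_1(R)\le\prod_l(1-2d_l)^2\le\prod_l(2R_l\ln2)$.

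Now take the MAC $Y=X_1\oplus\dots\oplus X_L$, for which $\Cc=\Cc^+=\{R\ge0:R(\Lc)\le1\}$, and let $\tau\le1$. Aligned observers attain the exponent $\tau$ by sending samples uncoded, whereas $\kappa_1(\tau)\le(2\tau\ln2/L)^L$. The number of frames matters as well. If all $R_l=1/2$, then $E_1(R)\le(\ln2)^L<1/2$, while sending one of two frames shows that $E_2(R)\ge1/2$.
\end{remark}

\section{Conclusions}

When the observers' samples are shuffled by random permutations known only to the detector, the optimal T2-EE for TACI is a single-letter function maximized over the capacity region, for any number of observers and any network with a strong converse. On such networks, cooperation, feedback and computation over the channel help only by enlarging that region. The aligned problem with $L\ge2$ is not solved here. Other questions left open are networks with $\Cc\ne\Cc^+$, frames of bounded length, and alternatives other than conditional independence.

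\appendices

\section{T2-EE Using Quantization and Binning}\label{app:ach}

We use the Berger--Tung scheme \cite[Ch.~12]{EK}, with quantization by rejection sampling as in \cite{HJMR}. Fix a law \eqref{eq:prod} and $R$ with $p_n(R/\tau)\to1$. Let $t^k$ be the sequence of frame indices, and put
\[
I_l=I(U_l;W_l|T),\qquad \Delta=\max_{S\subseteq\Lc}\{I(U_\Lc;W_S|W_{S^c},Z,T)-R(S)\}.
\]
The minimum in \eqref{eq:EN} equals $I(V;W_\Lc|Z,T)-\Delta$. Let $\delta>0$ be the typicality parameter, and let $\delta'>0$ be a suitable quantity that vanishes with $\delta$.

\textbf{Encoding:} Observer $l$ has $\lceil2^{k(I_l+2\delta)}\rceil$ independent codewords with law $\prod_jP_{W_l|T}(\cdot|t_j)$. Each is put in one of $\lceil2^{nR_l/\tau}\rceil$ bins, independently and uniformly. The observer scans the codewords, and stops at $w^k$ with probability
\[
\min\Big\{1,\ 2^{-k(I_l+\delta)}\prod_j\frac{P_{W_l|U_lT}(w_j|A_{l,j},t_j)}{P_{W_l|T}(w_j|t_j)}\Big\}.
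\]
If it never stops, it selects the first codeword. The bin indices of the selected codewords are independent and uniform, and are sent with a code for the network.

\textbf{Decoding:} The detector undoes the permutations on all codewords. It lists the tuples from the decoded bins that are jointly typical with $(Z^k,t^k)$. It accepts $H_0$ if the list has at most $2^{k(\Delta+2\delta')}$ members, and one of them is jointly typical with $(V^k,Z^k,t^k)$.

Under $H_1$, $V^k$ is independent of the list given $Z^k$, whether or not the network errs. So for every codebook the type 2 error probability is at most $2^{k(\Delta+2\delta')}\,2^{-k(I(V;W_\Lc|Z,T)-\delta')}$.

Under $H_0$, the bins are decoded correctly with probability tending to one. By the law of large numbers, the joint law of the data, $\Pi$ and the selected codewords is within $o(1)$ in total variation of the law in which those codewords are outputs of the memoryless test channels. Since the permutations preserve frames, the realigned tuple is jointly typical with $(V^k,Z^k,t^k)$ with probability tending to one.

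Given the data, $\Pi$ and the selections, the other codewords are independent. Each has density at most 2 with respect to its original law, because a given codeword stops the scan with probability at most $2^{-k\delta}\le1/2$. So the expected number of typical tuples in the correct bins that differ from the selected tuple exactly on $S$ has exponent at most
\[
\sum_{l\in S}\big(I_l-R_l-H(W_l|T)\big)+H(W_S|W_{S^c},Z,T)+\delta'\le\Delta+\delta'.
\]
By Markov's inequality, the average type 1 error probability vanishes. We fix codebooks, bins and encoder randomness for which it vanishes, and let $\delta\to0$. Continuity of $E_N$ extends the bound to all $R\in\tau\Cc$.

\section{Proof of Theorem \ref{thm:rep}}\label{app:rep}

The case $|\Uc|=1$ is trivial. Let $\ell=\log|\Uc|$, $p=\min_uP(u)$ and $\Xi=(G,A)$. Indices of $U^k$ are called \emph{rows}, and indices of $A$ \emph{positions}. The plan is to forget $\pi$ row by row. For each row forgotten, one entry of $A$ is revealed, and the row is observed through a channel that imitates what the best informed party currently knows about a random hidden entry of $A$.

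Products and quotients of vectors are entrywise, and $|a|$ is the sum of the entries of $a$. For $a\in\mathbb R_+^{\Uc}$, let $\psi(a)=\sum_ua(u)\log(|a|/a(u))$. This function is continuous, concave and homogeneous of degree one. For a channel $\Gamma$ and a distribution $\nu$ on $\Uc$, let $\Psi_\Gamma(\nu)=\sum_w\psi(\nu\,\Gamma(w|\cdot))$. This is the entropy of an input with law $\nu$ given the output. Conditional entropy has a modulus of continuity that does not depend on the conditioning alphabet \cite{AF}, so the functions $\Psi_\Gamma$ are equicontinuous.

We choose constants, independent of $k$, in the following order.
\begin{itemize}
\item $\delta=\min\{\gamma/(100\ell),1/8\}$ and $\eta=\gamma/50$.
\item A finite set $\Tc$ of finite-output channels, containing the constant channel $\circ$, such that every $\Psi_\Gamma$ is uniformly within $\eta$ of $\Psi_{\Gamma'}$ for some $\Gamma'\in\Tc$. It exists by the Arzel\`a--Ascoli theorem.
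\item A finite set $\Ac\subset[0,1]^{\Uc}$, containing $0$, such that for each $a\in[0,1]^{\Uc}$ some $a'\in\Ac$ has $|\psi(a\mu)-\psi(a'\mu)|\le p\eta/4$ for all distributions $\mu$.
\item $\omega\in(0,1/4]$ and then $\zeta>0$, such that
\begin{equation}\label{eq:const}
\frac{4|\Ac|}{p}\Big(10\ell\omega+\frac{\zeta}{\omega\delta}\Big)\le\frac\eta4,\qquad\zeta\le\frac{\gamma}{10(m+1)}.
\end{equation}
\end{itemize}

\textbf{Interpolating observations:} Let $x\in\mathbb R_+^{\Tc}$ with $|x|\le1$, and let $q\in[0,1]$. Each row independently gets the label $\Gamma\in\Tc$ with probability $x_\Gamma$, and is otherwise \emph{linked}. Each position is independently marked \emph{shown} with probability $q$, and is otherwise \emph{hidden}. Let $D$ be the image under $\pi$ of the unlinked rows, and $D_0$ the set of hidden positions in $D$. For $0\le b\le m$, the observation $O_b(x,q)$ consists of
\begin{itemize}
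\item $S_b$, and all labels and marks;
\item $\pi(i)$ for each linked row $i$, which determines $D$;
\item the output of $\Gamma$ with input $U_i$, for each row $i$ with label $\Gamma$;
\item $A_j$ for each $j\in D\setminus D_0$.
\end{itemize}
For $x=0$ we have $e(\Xi|O_b)=e(G|S_b,\pi)$. For $|x|=1$ and $q=1$ we have $e(\Xi|O_b)=e(G|S_b,A,W^k)$, where $W_i$ consists of the label and the output of row $i$.

We also use \emph{probes}. For $a\in\Ac$, select each $j\in D_0$ independently with probability $\omega$. Let $F_j^a$ record whether $j$ is selected and, if so, the output for input $A_j$ of the channel that erases the letter $u$ with probability $a(u)$. Put $F^a=(F^a_j)_{j\in D_0}$. By an \emph{observation} we mean any $O_b(x,q)$, with or without one probe $F^a$.

\textbf{Step 1 (Concentration):} We show that there are $c>0$ and, for infinitely many $k$, an event $\Omega\subseteq\Fc$ determined by $\sigma$, with $\Pr(\Omega)\ge c$, on which the type of $U^k$ is within $k^{-1/3}$ of $P$, and such that
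\begin{gather}
\E'\big|e(\Xi|O)-H'(\Xi|O)\big|\le\zeta k\quad\text{for every observation }O,\label{eq:conc}\\
H'(G|S_0,\pi)\ge k(a_0-\zeta),\qquad H'(G|S_b,\pi)\le k(a_b+\zeta)\quad(b\in[m]).\label{eq:start}
\end{gather}
A prime refers to the law conditioned on $\Omega$, and \eqref{eq:conc} holds with either $e$ or $e'$. Conditioning on $\Omega$ preserves (H2). We need three estimates.

\emph{(a) Continuity in the parameters.} Under any law satisfying (H2), observations $O,\tilde O$ that differ only in their parameters can be coupled so that
\begin{equation}\label{eq:lip}
\E|e(\Xi|O)-e(\Xi|\tilde O)|\le2\ell k(\|x-\tilde x\|_1+|q-\tilde q|)+4 .
\end{equation}
Use the same noise in both, and let each label differ with probability at most $\|x-\tilde x\|_1$, and each mark with probability $|q-\tilde q|$. Let $M(u)$ count the letter $u$ in $A$ on $D$. Suppose that $s$ rows are linked in $\tilde O$ but not in $O$, and that $s(u)$ of them carry the letter $u$. By (H2), the information about $\Xi$ in their links is at most $\E\log\big[(|D|)_s/\prod_u(M(u))_{s(u)}\big]$, where $(\cdot)_s$ is the falling factorial. These rows form a uniform $s$-subset of the unlinked rows. So this is the mean entropy of $s$ letters drawn without replacement, which is at most $\ell\,\E s$. Every other changed label or mark reveals at most one letter. Thus $I(\Xi;\tilde O|O)\le\ell k(\|x-\tilde x\|_1+|q-\tilde q|)$. An information density has negative part of mean less than one, so $\E|e(\Xi|O)-e(\Xi|O,\tilde O)|\le I(\Xi;\tilde O|O)+2$. Exchanging $O$ and $\tilde O$ gives \eqref{eq:lip}.

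\emph{(b) Fluctuations given $\sigma$.} Fix $O$, and let $\bar e=\E[e(\Xi|O)|\sigma]$. Given $\sigma$, the randomness in $O$ consists of independent parts: one for each row, one for each position, and for each letter $u$ a uniform bijection from the rows to the positions that carry $u$. Consider resampling the part of row $i$, or exchanging $\pi(i)$ and $\pi(i')$ when $U_i=U_{i'}$. Neither changes the observation $O^-$ obtained by forcing the label $\circ$ on these rows. Each of $O,O^-$ takes $O(k^2)$ values given the other. By \eqref{eq:F2}, the change in $e(\Xi|O)$ has second moment $O(\log^2k)$. The same holds for a position, which we force to be hidden and not selected. A function $f$ of a uniform permutation of $r$ objects satisfies
\[
\operatorname{Var}f\le\frac1{2r}\sum_{i<i'}\E\big(f(\pi)-f(\pi\circ(i\,i'))\big)^2,
\]
by the spectral gap of random transpositions \cite{DS}. On the event in (H1), each of our bijections has $r\ge pk/2$. The Efron--Stein inequality now shows that the second moment of $e(\Xi|O)-\bar e$ on that event is $O(k\log^2k)$.

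\emph{(c) Effect of conditioning.} If $\Pr(\Omega)\ge c$, then $\E'|e(\Xi|O)-e'(\Xi|O)|\le2\log(1/c)$. Indeed, the difference is $\log\Pr(\Omega|\Xi,O)-\log\Pr(\Omega|O)$, and Jensen's inequality gives $\E'[-\log\Pr(\Omega|X)]\le\log(1/c)$ for any r.v.\ $X$.

Take a finite grid of parameters $(x,q)$, including $x=0$, so fine that the right side of \eqref{eq:lip} is at most $\zeta k/10+4$ for the nearest grid point. This gives a fixed number of observations. Consider the values of $\sigma$ for which $\Fc$ and the event in (H1) hold, all these $\bar e$ are at most a large constant times $k$, and the $\bar e$ at $x=0$ satisfy the inequalities in \eqref{eq:hyp} up to $\zeta k/2$. By \eqref{eq:hyp} and (b), their probability does not tend to zero. Partition them according to the integers $\lfloor10\bar e/(\zeta k)\rfloor$. The number of cells is bounded, so for some $c>0$ and infinitely many $k$ there is a cell $\Omega$ of probability at least $c$. By (b), (c) and then (a), for every observation both $e(\Xi|O)$ and $e'(\Xi|O)$ are within $\zeta k/5+o(k)$ of a constant, in mean given $\Omega$. This proves \eqref{eq:conc}, and \eqref{eq:start} follows from (c).

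\emph{From now on we work given $\Omega$, and drop the primes.}

\textbf{Step 2 (Decorrelation):} Restrict $x$ to $\mathcal X=\{x:x_\circ\ge4\delta,\ |x|\le1\}$. For $0\le y\le4\delta$, put
\[
q=1-y/|x|,\qquad f_b(x,y)=H(\Xi|O_b(x,q))/k,
\]
so that $\E|D_0|=ky$. Write $O=O_b(x,q)$. Let $\nu_i$ and $\mu_j$ be the conditional laws of $U_i$ and $A_j$ given $O$. A subscript $O$ on $H$ or $I$ refers to the conditional law given the realized value of $O$. Differentiating the law of the marks gives
\begin{equation}\label{eq:g}
g_b(y):=\frac{\partial f_b}{\partial y}=\frac1{ky}\,\E\sum_{j\in D_0}H(\mu_j)=\frac1{k|x|}\sum_{j=1}^k\E\big[\mathbf 1\{j\in D\}H(\mu_j)\,\big|\,j\text{ hidden}\big]\in[0,\ell].
\end{equation}
Adding the probe $F^0$, with any selection probability $\omega'$, turns $y$ into $(1-\omega')y$. So the last expression in \eqref{eq:g} yields
\begin{equation}\label{eq:diff}
g_b(y)-g_b((1-\omega')y)=\frac1{ky}\,\E\sum_{j\in D_0}I_O\big(A_j;(F^0_{j'})_{j'\ne j}\big).
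\end{equation}
In particular, $g_b$ is nondecreasing. Define
\[
\hat f_0(x)=\max_{\delta\le y\le3\delta}\Big\{f_0(x,y)-\frac\ell\delta(y-2\delta)^2\Big\},\qquad\hat f_b(x)=\frac1\delta\int_{3\delta}^{4\delta}f_b(x,y)\,dy\quad(b\in[m]).
\]
For $b=0$ we take $y$ to be a maximizer $y^*$. For $b\in[m]$ we take $y$ uniform on $[3\delta,4\delta]$, and include this average in $\E$. We claim that, with these choices,
\begin{equation}\label{eq:pin}
\text{\eqref{eq:diff} is at most }10\ell\omega'\text{ in mean, for every }\omega'\le1/4 .
\end{equation}
For $b\in[m]$, it is at most $g_b(y)-g_b(y-4\delta\omega')$, whose mean is at most $4\ell\omega'$. For $b=0$, \eqref{eq:g} forces $y^*\in[2\delta,5\delta/2]$, so $g_0(y^*)=2\ell(y^*-2\delta)/\delta$. With $s=\omega'y^*$, maximality then gives
\[
s\big(g_0(y^*)-g_0(y^*-s)\big)\le\int_{y^*-2s}^{y^*}\big(g_0(y^*)-g_0(z)\big)\,dz\le\frac{4\ell s^2}{\delta},
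\]
which proves \eqref{eq:pin}.

For any row $i$, we have $I_O(A_j;U_i)\le I_O(A_j;F^0_{<j})+I_O(A_j;U_i|F^0_{<j})$. The last terms sum over $j\in D_0$ to $I_O(F^0;U_i)/\omega'\le\ell/\omega'$. Shown positions contribute nothing, so $\omega'=k^{-1/2}$ in \eqref{eq:pin} gives
\begin{equation}\label{eq:ind}
\E\max_i\sum_{j\in D}I_O(A_j;U_i)=O(\sqrt k).
\end{equation}

\textbf{Step 3 (The derivative):} Let $\Lambda$ be the set of rows with label $\circ$, and define the random function
\[
\Phi_b(\nu)=\avg_{j\in D_0}\psi(\nu\mu_j/P).
\]
We show that, at fixed $y$ chosen as above (and averaged, if $b\in[m]$),
\begin{equation}\label{eq:der}
\frac{\partial f_b}{\partial x_\Gamma}=\E\avg_{i\in\Lambda}\big[\Psi_\Gamma(\nu_i)-\Phi_b(\nu_i)\big]+o(1).
\end{equation}
Here and below, $o(1)$ is uniform in $x\in\mathcal X$ and $\Gamma\in\Tc$, and for r.v.'s it is meant in mean.

Fix a row $i$, let $J=\pi(i)$, and let $W$ be the output of $\Gamma$ with input $U_i$. Let $O^\circ$ and $O^{\rm lk}$ be the observation with row $i$ forced to have the label $\circ$, and to be linked, respectively. The pair $(O^\circ,J)$ amounts to $O^{\rm lk}$, together with $U_i$ if $J$ is shown. Hence
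\[
H(\Xi|O^\circ,J)=H(\Xi|O^{\rm lk})-qH(U_i|O^{\rm lk}),\qquad H(U_i|O^\circ,J)=(1-q)H(U_i|O^{\rm lk}).
\]
Moreover, $H(\Xi|O^\circ,W)=H(\Xi|O^\circ)-I(U_i;W|O^\circ)$ and $I(\Xi;J|O^\circ)=I(U_i;J|O^\circ)+I(\Xi;J|O^\circ,U_i)$. Combining these four identities,
\begin{equation}\label{eq:row}
H(\Xi|O^\circ,W)-H(\Xi|O^{\rm lk})=H(U_i|O^\circ,W)-\frac{H(U_i|O^\circ,J)}{1-q}+I(\Xi;J|O^\circ,U_i).
\end{equation}
The derivative of $f_b$ in $x_\Gamma$ at fixed $q$ is the average of \eqref{eq:row} over $i\in[k]$. Keeping $y$ fixed instead of $q$ adds $-(1-q)g_b(y)$.

By Hoeffding's inequality, outside an event of superpolynomially small probability, $|D|$, $|D_0|$ and $|\Lambda|$ are within $k^{3/4}$ of their means, and the types of $A$ on $D$ and of $U^k$ on $\Lambda$ are within $O(k^{-1/4})$ of $P$. All quantities below are polynomially bounded, so the exceptional event contributes $o(1)$. Since $O^\circ$ has the law of $O$ given $i\in\Lambda$, and the terms of \eqref{eq:row} are $O(\log k)$ for each value of $O^\circ$, we obtain
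\begin{equation}\label{eq:der2}
\frac{\partial f_b}{\partial x_\Gamma}=\E\avg_{i\in\Lambda}\Big[\Psi_\Gamma(\nu_i)-\frac{H_O(U_i|J)}{1-q}+I_O(\Xi;J|U_i)\Big]-\E\avg_{j\in D}H(\mu_j)+o(1).
\end{equation}

By (H2), given $(\Xi,O)$, the position $J$ is uniform on the $M(U_i)$ positions of $D$ that carry the letter $U_i$. Therefore
\[
r_{ij}(u):=|D|\Pr\{U_i=u,J=j\,|\,O\}=\E\Big[\frac{|D|}{M(u)}\mathbf 1\{U_i=A_j=u\}\,\Big|\,O\Big].
\]
By \eqref{eq:ind} and Pinsker's inequality, $\E\avg_{i\in\Lambda,j\in D}\|r_{ij}-\nu_i\mu_j/P\|_1=o(1)$. Since $H_O(J|\Xi)=\E[\log M(U_i)|O]$, we have
\[
H_O(U_i|J)=\avg_{j\in D}\psi(r_{ij}),\qquad I_O(\Xi;J|U_i)=\sum_u\nu_i(u)\log\frac{\nu_i(u)}{P(u)}-\avg_{j\in D}\sum_ur_{ij}(u)\log r_{ij}(u)+o(1).
\]
Apart from the exceptional contribution, $r_{ij}(u)\le2/p$. By uniform continuity we may thus replace $r_{ij}$ by $\nu_i\mu_j/P$ in \eqref{eq:der2}. Shown positions have $\psi(\nu_i\mu_j/P)=0$, and $|D_0|/|D|=1-q+o(1)$ with $1-q\ge\delta$. So the second term in the bracket becomes $\Phi_b(\nu_i)$. As $\avg_{j\in D}\mu_j=P+o(1)$, the third becomes
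\[
\avg_{j\in D}\sum_u\frac{\nu_i(u)}{P(u)}\,\mu_j(u)\log\frac1{\mu_j(u)} .
\]
As $\avg_{i\in\Lambda}\nu_i=P+o(1)$, its average over $i$ cancels the last expectation in \eqref{eq:der2}. This proves \eqref{eq:der}.

\textbf{Step 4 (Choice of the channel):} We show that for large $k$ and every $x\in\mathcal X$, some $\Gamma\in\Tc$ satisfies
\begin{equation}\label{eq:dir}
\frac{\partial f_0}{\partial x_\Gamma}(x,y^*)\ge-4\eta,\qquad\frac{\partial\hat f_b}{\partial x_\Gamma}(x)\le4\eta\quad(b\in[m]).
\end{equation}
The point is that $\Phi_0$ is nearly deterministic. Take $b=0$ and $a\in\Ac$. The $F_j^a$ are independent given $(A,O)$, so the chain rule gives
\[
I_O(\Xi;F^a)=\omega\sum_{j\in D_0}\big[H(\mu_j)-\psi(a\mu_j)\big]-\sum_{j\in D_0}I_O(F^a_j;F^a_{<j}).
\]
We have $0\le I_O(F_j^a;F^a_{<j})\le\omega I_O(A_j;F^0_{<j})$. By \eqref{eq:pin}, the last sum thus has mean at most $10\ell\omega^2ky^*$. The left side equals $\E[e(\Xi|O)-e(\Xi|O,F^a)\,|\,O]$, which by \eqref{eq:conc} is within $2\zeta k$ of a constant in mean. Divide by $\omega ky^*\ge2\omega k\delta$, and subtract the case $a=0$. This shows that $\avg_{j\in D_0}\psi(a\mu_j)$ is within $2(10\ell\omega+\zeta/(\omega\delta))+o(1)$ of a constant in mean, and hence within twice that of its expectation. Now $\Phi_0(\nu)=p^{-1}\avg_{j\in D_0}\psi(a\mu_j)$ for $a=p\nu/P\in[0,1]^{\Uc}$. The choice of $\Ac$ and \eqref{eq:const} give, for large $k$,
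\[
\E\sup_\nu|\Phi_0(\nu)-\E\Phi_0(\nu)|\le\eta .
\]
Let $j$ be uniform on $D_0$, and let $\hat\Gamma$ be the channel from $A_j$ to the r.v.\ $\mu_j$. The law of $A_j$ is $\hat P=P+o(1)$, and its law given $\mu_j$ is $\mu_j$. Hence $\Psi_{\hat\Gamma}(\nu)=\E\psi(\nu\mu_j/\hat P)=\E\Phi_0(\nu)+o(1)$, uniformly in $\nu$. Choosing $\Gamma\in\Tc$ with $\Psi_\Gamma$ within $\eta$ of $\Psi_{\hat\Gamma}$, we get
\begin{equation}\label{eq:match}
\E\sup_\nu|\Phi_0(\nu)-\Psi_\Gamma(\nu)|\le3\eta .
\end{equation}
With \eqref{eq:der}, this proves the first inequality in \eqref{eq:dir}.

Now let $b\in[m]$. Since $y^*<3\delta\le y$, we can couple the observations of parties $0$ and $b$ so that they have the same labels and outputs, and every position hidden from party $0$ is hidden from party $b$. Give both parties both sets of marks. This changes no conditional law of $\Xi$, and makes $O_b$ a function of $O_0$. Let a star denote the quantities of party $0$. Then $\mu_j=\E[\mu_j^*|O_b]$, and $D_0^*$ is obtained from $D_0$ by a thinning that is independent of party $b$'s original observation. By this and the concavity of $\psi$,
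\[
\E\avg_{i\in\Lambda}\Phi_b(\nu_i)=\E\avg_{i\in\Lambda,\,j\in D_0^*}\psi(\nu_i\mu_j/P)+o(1)\ge\E\avg_{i\in\Lambda,\,j\in D_0^*}\psi(\nu_i\mu^*_j/P)+o(1)=\E\avg_{i\in\Lambda}\Phi_0(\nu_i)+o(1),
\]
where $\nu_i$ is party $b$'s throughout. The second inequality in \eqref{eq:dir} follows from \eqref{eq:der} and \eqref{eq:match}.

\textbf{Step 5 (Reaching $|x|=1$):} Let $x^0\in\mathcal X$ have $x^0_\circ=4\delta$ and all other entries zero. Let $x$ maximize over $\mathcal X$ the continuous function
\[
\min\Big\{\hat f_0(x)-\hat f_0(x^0),\ \min_{b\in[m]}\big(\hat f_b(x^0)-\hat f_b(x)\big)\Big\}+5\eta|x| .
\]
Suppose $|x|<1$, and increase $x_\Gamma$, with $\Gamma$ from Step 4. By \eqref{eq:dir}, each term in the minimum has lower right derivative at least $-4\eta$; for $\hat f_0$ this is seen by keeping $y=y^*$. The function would then increase. So $|x|=1$, and comparison with $x^0$ shows that the minimum at $x$ is at least $-5\eta$.

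By \eqref{eq:g}, $|\hat f_b-f_b(\cdot,0)|\le4\ell\delta$ on $\mathcal X$, for all $b$. By \eqref{eq:lip}, $f_b(x^0,0)$ is within $8\ell\delta+o(1)$ of $H(G|S_b,\pi)/k$. Again by \eqref{eq:lip}, we may move $x$ into a fixed finite subset of $\{|x|=1\}$, changing each $f_b(x,0)$ by at most $\zeta$. Together with \eqref{eq:start}, the total loss is at most $5\eta+16\ell\delta+2\zeta+o(1)\le\gamma/2$. Since $y=0$ means $q=1$,
\[
H(G|S_0,A,W^k)\ge k(a_0-\gamma/2),\qquad H(G|S_b,A,W^k)\le k(a_b+\gamma/2)\quad(b\in[m]).
\]
Apply \eqref{eq:conc}, with $e$ computed under the original law, and Markov's inequality. Given $\Omega$, all the inequalities in \eqref{eq:concl} hold with probability at least $1-2(m+1)\zeta/\gamma\ge4/5$. As $\Omega\subseteq\Fc$, the event in \eqref{eq:concl} has probability at least $4c/5$ under the original law. Finally, one of the finitely many possible $x$ occurs for infinitely many $k$, and it defines the channel $P_{W|U}$. \hfill$\blacksquare$

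\end{document}
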